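# ON THE SETS OF CONTROLS FOR WHICH PONTRYAGIN'S MAXIMUM PRINCIPLE IS ALMOST EVERYWHERE SUFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mayer problems for $C^2$ affine control systems of linear growth, with linearly independent control vector fields and a compact set of controls $U\subset R^m$, $m\ge2$. We call $U$ *essentially polyhedral* if the extreme points of almost every planar projection of its convex hull form a set of zero length. For such $U$ and almost every initial value of the state and adjoint variables, the extremal is a strict weak local minimizer for every $C^2$ terminal cost satisfying the transversality condition. Conversely, if this holds for one system satisfying a bracket condition, for instance $\ddot x=u$, then $U$ is essentially polyhedral. The class contains some smooth convex bodies and all compact purely unrectifiable sets, but no strictly convex body.

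*2020 Mathematics Subject Classification.* 49K15, 52A20, 26B30.

*Key words and phrases.* Pontryagin's maximum principle, sufficient condition, weak local minimum, support function.

## 1. Introduction

Ferreira and Smirnov [13] proved that, for affine control systems with a polyhedral set of controls, a refined maximum principle guarantees weak local optimality without any second order test. They showed that the maximum principle is not sufficient when the set of controls is a disc, and suggested that their class of problems could hardly be enlarged. In this work we determine how far the class of sets of controls can be enlarged.

Some extremals must be discarded, since singular extremals need not be optimal even for a polyhedron. We therefore ask for which compact sets $U$ *almost every* extremal is weakly locally optimal, whatever terminal cost is compatible with it. The answer is that the Hessian of the support function of $U$ must consist of its jump part alone. Equivalently, the extreme points of almost every planar projection of $\operatorname{co}U$ must have zero length. This is a measure-theoretic counterpart of Klee's theorem [14] that a convex body is a polyhedron if and only if its planar projections are polygons. The condition is sufficient for every $C^2$ affine system of linear growth with independent control vector fields (Theorem 3.5). It is necessary for each such system that satisfies a bracket condition (Theorem 4.2). It holds for some smooth bodies on which no extremal satisfies the refined maximum principle. It fails for some bodies whose curvature is infinite at almost every normal.

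The closest earlier result is Theorem 3.3 of [13]. For box constraints, related hypotheses on the switching function give quadratic growth in $L_1$ when combined with second order conditions [9, 12]. Second order tests for bang-bang and piecewise regular extremals are developed in [1, 2, 15]. For general compact convex sets of controls, generic linear perturbations of the cost have a strict bang-bang global minimizer [11], but this gives no criterion for a given extremal to be optimal.

The main difficulty is that the Hamiltonian vector field is only of bounded variation, and its discontinuities may be dense. Such fields have a unique regular Lagrangian flow [4], which essentially does not branch [5]. We need more, namely an estimate at all small scales along almost every extremal, and we obtain it by a covering argument. The use of an anisotropic norm adapted to a jump comes from [4, 7]. The comparison of trajectories through maximal functions comes from [8, 10].

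## 2. Preliminary considerations

We write $B(y,r)$ for an open Euclidean ball, $B=B(0,1)\subset R^m$, $|\cdot|_p$ for the $L_p$-norm, $A^*$ for a transpose, $\operatorname{meas}$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure. Length means $\mathcal H^1$. The Lie bracket is $[V,W]=(\nabla W)V-(\nabla V)W$.

Consider the problem
$$\phi(x(T))\to\inf,\qquad \dot x=f(t,x)+g(t,x)u,\quad u\in U,\qquad x(0)=x_0.\tag{2.1}$$
The set $U\subset R^m$, $m\geq 2$, is nonempty and compact, but not necessarily convex. The functions $\phi:R^n\to R$, $f:R\times R^n\to R^n$ and $g:R\times R^n\to R^{n\times m}$ are of class $C^2$. Unless the contrary is stated, we assume that
$$|f(t,x)|+|g(t,x)|\le(\text{const})(1+|x|),\qquad \operatorname{rank}g(t,x)=m,\qquad t\in[0,T],\ x\in R^n.\tag{2.2}$$

Let $h(y)=\max_{u\in U}\langle y,u\rangle$, and let $F(y)=\partial h(y)$ be the face of $\operatorname{co}U$ on which the maximum is attained. Set
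$$\ell(y)=\operatorname{diam}F(y),\qquad \Sigma=\{y\mid \ell(y)>0\},\qquad \operatorname{osc}(y,r)=\operatorname{diam}\bigcup_{|y'-y|\le r}F(y').$$
The set $\Sigma$ has zero Lebesgue measure. For $y\notin\Sigma$ the face $F(y)$ is the single point $\nabla h(y)\in U$.

An *extremal* is a solution $z=(x,p)$ on $[0,T]$ of
$$\dot x=f+gu,\qquad \dot p=-(\nabla_x(f+gu))^*p,\qquad u(t)\in U\cap F(q(t))\ \text{ a.e.},\tag{2.3}$$
where $q(t)=Q(t,z(t))$ and $Q(t,z)=g^*(t,x)p$. We abbreviate the two differential equations as $\dot z=X(t,z,u)$. Differentiating $q$ gives
$$\dot q=b(t,z)+S(t,z)u,\qquad \langle w,b+Su\rangle=\langle p,\partial_t(gw)+[f+gu,gw]\rangle\quad (w\in R^m).\tag{2.4}$$
Here $b$ and $S$ are of class $C^1$, and the matrix $S$ is skew-symmetric.

Let $(\hat x,p)$ be an extremal with control $\hat u$, and put $x_0=\hat x(0)$. A cost $\phi$ is *compatible* with the extremal if $p(T)=-\nabla\phi(\hat x(T))$. The extremal is a *weak local minimizer* if $\phi(x(T))\ge\phi(\hat x(T))$ for all admissible processes $(u,x)$ with $|u-\hat u|_\infty$ small enough. We call it *unconditionally optimal* if it is a weak local minimizer for every compatible cost.

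We say that the maximum principle is *almost everywhere sufficient* if, for $z_0$ outside a Lebesgue null subset of $R^{2n}$, every extremal with $z(0)=z_0$ is unconditionally optimal.

Let $\Phi$ be the fundamental matrix of the system linearized along $(\hat u,\hat x)$, and set $\Psi(t)=\Phi(T,t)g(t,\hat x(t))$. The usual linearization estimate (see [13, Section 2]) gives
$$x(T)-\hat x(T)=\int_0^T\Psi(u-\hat u)\,dt+O(|u-\hat u|_1^2).\tag{2.5}$$
Since $q=\Psi^*p(T)$, every compatible cost satisfies
$$\phi(x(T))-\phi(\hat x(T))=\Gamma(u)+O(|u-\hat u|_1^2),\qquad \Gamma(u)=\int_0^T\langle q,\hat u-u\rangle\,dt\ge 0.\tag{2.6}$$

**Geometry of the set of controls.** The Laplacian of a convex function controls its subgradients pointwise.

**Lemma 2.1.** *Let $k$ be a convex function on $R^m$. Its subgradients at the points of the closed ball with centre $y$ and radius $r$ form a set of diameter at most $C_m r^{1-m}\Delta k(B(y,4r))$.*

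*Proof.* Translating and subtracting an affine function, we may assume that $y=0$ and $k\ge k(0)=0$. By the Gauss–Green formula and convexity,
$$\int_{\partial B(0,s)}k\,d\mathcal H^{m-1}\le s\,\Delta k(B(0,s))$$
for almost all $s$, and hence for all $s$. Take $s=4r$. Since $k$ is nonnegative and subharmonic, the Poisson formula gives $k\le(\text{const})r^{2-m}\Delta k(B(0,4r))$ on $B(0,2r)$. A subgradient at a point $y'$ with $|y'|\le r$ has norm at most $r^{-1}\sup_{B(0,2r)}k$. □

Write the Hessian measure of $h$ as
$$D^2h=M\mu,\qquad \mu=\Delta h\ge0,\qquad M(y)\ge0,\qquad\operatorname{tr}M(y)=1.$$
By homogeneity, $\mu(sA)=s^{m-1}\mu(A)$ for $s>0$, and $M(y)y=0$ for $\mu$-almost all $y$.

We use the following known facts. The set $\Sigma$ has $\sigma$-finite $\mathcal H^{m-1}$-measure, and $F(y)$ is a segment for $\mathcal H^{m-1}$-almost all $y\in\Sigma$ [3]. The derivative of a $BV$ map on $R^m$ is the sum of a jump part and a diffuse part, and the latter vanishes on sets of $\sigma$-finite $\mathcal H^{m-1}$-measure. The map has locally bounded variation on almost every line of a given direction. The diffuse part of its derivative in that direction is the integral of the non-atomic parts of the derivatives along these lines [6, Sections 3.7–3.11].

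The map $\nabla h$ is continuous at the points outside $\Sigma$. At a point where $F(y)$ is a segment with unit direction $e(y)$, it jumps across $e(y)^\perp$ from one end of the segment to the other. Thus the diffuse part of $D^2h$ is its restriction to $R^m\setminus\Sigma$, and
$$\mu|_\Sigma=\ell\,\mathcal H^{m-1}|_\Sigma,\qquad M(y)=e(y)\otimes e(y)\quad\text{for }\mu\text{-almost all }y\in\Sigma.\tag{2.7}$$
Define the *defect* of $U$ by
$$\delta(U)=\mu(B\setminus\Sigma)=\int_{\partial B}h\,d\mathcal H^{m-1}-\int_B\ell\,d\mathcal H^{m-1}.\tag{2.8}$$
The second equality follows from (2.7), the Gauss–Green formula and Euler's identity. We say that $U$ is *essentially polyhedral* if $\delta(U)=0$. For a polyhedron, the equality $\delta(U)=0$ is the classical expression of the mean width in terms of the lengths and external angles of the edges. For $m=2$, the defect is the length of the set of extreme points of $\operatorname{co}U$.

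**Lemma 2.2.** *The set $U$ is essentially polyhedral if and only if, for almost every two-dimensional subspace $\Pi$, the extreme points of the orthogonal projection of $\operatorname{co}U$ onto $\Pi$ form a set of zero length. Moreover, $U$ is essentially polyhedral if it is purely unrectifiable, that is, if it meets every rectifiable curve in a set of zero length.*

*Proof.* For a unit vector $w$ and a nonzero $y\perp w$, put $k(t)=h(y+tw)$. By the slicing property above and $\operatorname{tr}M=1$, we have $\delta(U)=0$ if and only if $k''$ is purely atomic for almost all $(w,y)$. The mass of the non-atomic part of $k''$ equals the measure of the set $A$ of values taken by $k'$ at its points of continuity.

Let $\Pi$ be spanned by $y$ and $w$, and regard $y$ as pointing upwards. The upper boundary of the projection of $\operatorname{co}U$ is the graph of a concave function over the $w$-axis. Up to a countable set, $A$ consists of the abscissae of the extreme points on this graph. A concave function is locally Lipschitz inside its domain, so $A$ is null exactly when these points have zero length. Replacing $y$ by $-y$ deals with the lower boundary. This proves the first assertion.

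For almost all $(w,y)$ the map $t\mapsto\nabla h(y+tw)$ has locally bounded variation. Its one-sided limits belong to $U$ and lie on countably many rectifiable curves. If $U$ is purely unrectifiable, they form a set of zero length. The projection of this set onto the $w$-axis contains $A$, so $A$ is null. □

**A measure on extremals.** Let $\mathcal E_R$ be the set of extremals with $|z(0)|\le R$ for the set of controls $\operatorname{co}U$. It contains the corresponding extremals for $U$. By (2.2), the solutions of $\dot z=X(t,z,u)$, $u\in\operatorname{co}U$, that meet a given bounded set are uniformly bounded and uniformly Lipschitz. From now on, $C$ denotes constants depending only on $f,g,U,T$ and $R$.

**Lemma 2.3.** *There is a finite Borel measure $\eta$ on $\mathcal E_R$ whose images under the maps $z\mapsto z(t)$ have the following properties. They are all bounded above by Lebesgue measure. The image at $t=0$ is Lebesgue measure on $B(0,R)$. On a given bounded set, they all coincide with Lebesgue measure if $R$ is large enough. Moreover,*
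$$\eta\{z\mid q(t)\in A\}\le C\operatorname{meas}A\tag{2.9}$$
*for all $t$ and all Borel sets $A\subset R^m$.*

*Proof.* Let $h_j$ be mollifications of $h$. Then $\nabla h_j\in\operatorname{co}U$, and $\langle y,\nabla h_j(y)\rangle\to h(y)$ uniformly. The field $X(t,z,\nabla h_j(Q(t,z)))$ has the $C^2$ Hamiltonian $\langle p,f\rangle+h_j(Q)$, so its flow preserves volume. Transport Lebesgue measure on $B(0,R)$ to the space of trajectories by this flow. The resulting measures have the first three properties, uniformly in $j$, and are supported in a fixed compact subset of $C([0,T];R^{2n})$.

Let $\eta$ be a weak limit point. It inherits the three properties. Each point of its support is a uniform limit of approximating trajectories whose controls converge weakly. The equations and the maximum condition pass to the limit, so this point lies in $\mathcal E_R$. Finally, (2.9) holds because $z(t)$ stays in a fixed ball and the maps $p\mapsto g^*(t,x)p$ are uniformly surjective there. □

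By (2.9), $\eta$-almost every extremal has $u(t)=\nabla h(q(t))\in U$ for almost all $t$. In particular, an extremal for $U$ starts from almost every point of $R^{2n}$.

## 3. Sufficiency of the maximum principle

We say that an extremal satisfies the *oscillation condition* if
$$\lim_{\epsilon\downarrow0}\ \limsup_{a\downarrow0}\ \frac1a\int_0^T\min\{\epsilon,\operatorname{osc}(q(t),a)\}\,dt=0.\tag{3.1}$$
The refined maximum principle of [13] requires a function $\sigma\ge 0$ such that $\langle q(t),u-\hat u(t)\rangle+\sigma(t)|u-\hat u(t)|\le0$ on $U$, and $\operatorname{meas}\{\sigma<a\}\le\gamma a$ for small $a$. It implies (3.1), because $\operatorname{osc}(q(t),a)=0$ when $\sigma(t)>a$.

**Main inequality.** The next lemma plays the role of Lemma 3.2 and Theorem 3.3 of [13].

**Lemma 3.1.** *Let an extremal satisfy (3.1). For every compatible cost $\phi$ and every $c>0$ there is $\epsilon>0$ such that*
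$$\phi(x(T))\ge\phi(\hat x(T))+c|u-\hat u|_1^2\tag{3.2}$$
*for all admissible processes with $|u-\hat u|_\infty\le\epsilon$.*

*Proof.* By (2.6) it suffices to obtain $\Gamma(u)\ge c|u-\hat u|_1^2$ for arbitrary $c$. Choose $\epsilon_0,a_0>0$ so that the integral in (3.1) is at most $a/(4c)$ for $\epsilon\le\epsilon_0$ and $a\le a_0$. Let $v=u-\hat u$, with $|v|_\infty\le\epsilon\le\epsilon_0$.

Fix a time at which $v\ne0$ and $\hat u\in F(q)$. Put $y'=q+av/|v|$ and take $u'\in F(y')$. Then
$$a|v|+\langle q,v\rangle=\langle y',u-\hat u\rangle\le\langle y',u'-\hat u\rangle\le\langle y'-q,u'-\hat u\rangle\le a\operatorname{osc}(q,a).$$
The left-hand side is also at most $a\epsilon$. Integrating, we obtain
$$\Gamma(u)\ge a|v|_1-\frac{a^2}{4c},\qquad a\le a_0.$$
If $\epsilon\le a_0/(2cT)$, we may take $a=2c|v|_1$. □

To verify (3.1), we use the measures
$$\nu_\epsilon=\sqrt\epsilon\,\mu+\mu|_{\{\ell<\sqrt\epsilon\}}.$$
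They are homogeneous of degree $m-1$, and $\nu_\epsilon(B)\to\delta(U)$ as $\epsilon\downarrow0$.

**Lemma 3.2.** *For all $y\in R^m$ and $a,\epsilon>0$,*
$$\min\{\epsilon,\operatorname{osc}(y,a)\}\le C_ma^{1-m}\nu_\epsilon(B(y,8a)).$$

*Proof.* If $\ell<\sqrt\epsilon$ on $B(y,4a)$, this follows from Lemma 2.1. Otherwise there is $y'\in B(y,4a)$ with $\ell(y')\ge\sqrt\epsilon$. Lemma 2.1 at $y'$ gives $\sqrt\epsilon\le C_ma^{1-m}\mu(B(y,8a))$. Multiply by $\sqrt\epsilon$. □

**Tubes around extremals.** It remains to bound $r^{-m}\int\nu(B(q(t),r))\,dt$ for all small $r$ simultaneously. Fix $R$ and $\eta$ as in Lemma 2.3. Given a unit vector $e\in R^m$ and $\theta\in]0,1[$, let $P$ be the orthogonal projection onto $e^\perp$, and set
$$L=\theta\,e\otimes e+P,\qquad \|y\|=|L^{-1}y|,\qquad E(y,r)=\{y'\mid\|y'-y\|<r\},$$
$$\mu_{e,\theta}=\big(\theta\langle e,Me\rangle+\theta^{-1}\operatorname{tr}(PMP)\big)\mu.$$

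**Lemma 3.3.** *There are constants $\lambda,C>0$, depending only on $f,g,U,T,R$, with the following property. Let $I=[t_0,t_0+\tau]\subset[0,T]$ with $\tau\le\lambda\theta$, let $G\subset R^m$ be open, and let $\omega\ge\mu_{e,\theta}$ be a Radon measure. Apart from a set of outer $\eta$-measure at most $C\tau\omega(G)$, every $z\in\mathcal E_R$ with $q(I)\subset G$ satisfies:*

(a) $\displaystyle\limsup_{r\downarrow0}\,r^{-m}\int_I\omega(B(q(t),r))\,dt<\infty$;

(b) *every $z'\in\mathcal E_R$ with $z'(t_0)=z(t_0)$ coincides with $z$ on $I$.*

*Proof.* On $R^{2n}$ introduce the metrics
$$d_t(z,z')=|z-z'|+\|Q(t,z)-Q(t,z')\|,$$
and denote their open balls by $D_t(z,r)$. For an extremal $z$, put
$$A(z,r)=\frac1{\theta r^m}\int_I\omega(E(q(t),r))\,dt.$$

*Step 1: stability.* Let $z,z'\in\mathcal E_R$ have controls $u,u'$, and put $d(t)=d_t(z(t),z'(t))$. Suppose that $d(t)\le r$. The convex function $k(y)=h(q(t)+Ly)$ satisfies $\Delta k(B(0,4r))=\mu_{e,\theta}(E(q(t),4r))$. Lemma 2.1 therefore gives
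$$|L(u-u')|\le Cr^{1-m}\omega(E(q(t),4r)).$$
Since $S$ is skew-symmetric, $\langle e,S(u-u')\rangle=\langle e,SP(u-u')\rangle$. Hence, by (2.4), at almost all such times
$$|\dot d|\le C\big(\theta^{-1}|z-z'|+|u-u'|+\theta^{-1}|P(u-u')|\big)\le C\theta^{-1}\big(r+r^{1-m}\omega(E(q(t),4r))\big).$$
On a subinterval of $I$ where $d\le r$, the variation of $d$ is thus at most $Cr(\tau/\theta+A(z,4r))$. Fix $\lambda$ with $4C\lambda<1$. A first exit argument, in both directions of time, yields
$$A(z,4r)\le\lambda\ \text{ and }\ d(s)\le r/2\text{ for some }s\in I\quad\Longrightarrow\quad d<r\text{ on }I.\tag{3.3}$$

*Step 2: volumes.* Let $z\in\mathcal E_R$ and $r\le1$. Since $\operatorname{meas}E(y,r)=\theta r^m\operatorname{meas}B$ and $g^*$ is uniformly surjective,
$$\operatorname{meas}D_t(z(t),r)\le C\theta r^{2n}.\tag{3.4}$$
Let $\pi_{t,y}$ be the measure $dx\,d\mathcal H^{n-m}(p)$ on the fibre $\{Q(t,\cdot)=y\}$. Suppose that $y\in E(q(t),r)$ and $|x'-x(t)|<r$. Then the $(n-m)$-plane $\{p'\mid g^*(t,x')p'=y\}$ passes within $Cr$ of $p(t)$. Consequently, for a constant $C_1\ge1$,
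$$\pi_{t,y}\big(D_t(z(t),C_1r)\big)\ge r^{2n-m}/C.$$
These balls lie in a fixed bounded set, whose $\pi_{t,y}$-measure is at most $C$. So, whenever the balls $D_t(z_i(t),C_1r_i)$, $r_i\le 1$, are pairwise disjoint, we have
$$\sum_i r_i^{2n-m}\mathbf 1_{E(q_i(t),r_i)}(y)\le C\qquad\text{for all }y.\tag{3.5}$$

*Step 3: exceptional extremals.* Put $a_k=(16C_1)^{-k}$, and consider only extremals with $q(I)\subset G$. By Fatou's lemma and (2.9),
$$\int\liminf_kA(z,a_k)\,d\eta\le\liminf_k\frac1{\theta a_k^m}\int_I\int_G\eta\{q(t)\in E(y,a_k)\}\,d\omega(y)\,dt\le C\tau\omega(G).$$
Hence the set $\mathcal B_1$ on which $\liminf_kA(z,a_k)\ge\lambda$ has measure at most $C\tau\omega(G)$.

Let $\mathcal B_2$ be the set on which
$$A(z,a_{k-1})\le\lambda<A(z,a_k)$$
for infinitely many $k$. For each $z\in\mathcal B_2$ choose such a $k$ and put $r_z=a_k$. Take $k$ so large that $20C_1r_z\le1$ and $E(q(t),r_z)\subset G$ for all $t\in I$. Note that (3.3) applies to $z$ with $r=4C_1r_z$.

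By the Vitali covering lemma for the metric $d_{t_0}$, there are countably many $z_i\in\mathcal B_2$, with radii $r_i=r_{z_i}$, such that the balls $D_{t_0}(z_i(t_0),4C_1r_i)$ are disjoint and their fivefold enlargements cover $\{z(t_0)\mid z\in\mathcal B_2\}$.

For each $s\in I$ the balls $D_s(z_i(s),C_1r_i)$ are also disjoint. Indeed, suppose that two of them meet, with $r_j\le r_i$. Then $d_s(z_i(s),z_j(s))\le2C_1r_i$, and (3.3) gives $z_j(t_0)\in D_{t_0}(z_i(t_0),4C_1r_i)$, a contradiction. Using (3.5), we get
$$\lambda\theta\sum_ir_i^{2n}\le\sum_ir_i^{2n-m}\int_I\omega(E(q_i(t),r_i))\,dt\le C\tau\omega(G).$$
By (3.4) and Lemma 2.3, the outer measure of $\mathcal B_2$ is at most $C\tau\omega(G)$.

Outside $\mathcal B_1\cup\mathcal B_2$ we have $A(z,a_k)\le\lambda$ for all large $k$. Therefore $A(z,r)\le(16C_1)^m\lambda$ for all small $r$. This gives (a), since $B(y,\theta r)\subset E(y,r)$. Applying (3.3) with $r=a_k/4$ and letting $k\to\infty$ gives (b). □

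**Lemma 3.4.** *Let $U$ be essentially polyhedral and let $\nu$ be a nonnegative Radon measure on $R^m$. For almost all $z_0\in R^{2n}$, every extremal starting at $z_0$ satisfies*
$$\limsup_{r\downarrow0}\,r^{-m}\int_0^T\nu(B(q(t),r))\,dt<\infty.\tag{3.6}$$

*Proof.* Fix $R$ and $\theta\in]0,1[$. Let $Y$ be a ball containing the unit neighbourhoods of all points $q(t)$, $z\in\mathcal E_R$. By (2.7) and Lusin's theorem, there is a compact $Y_0\subset Y$ with $\mu(Y\setminus Y_0)\le\theta^2$ on which $M$ is continuous and has the form $e\otimes e$.

Cover the points $q(t)$ by cubes of a grid of side $\rho$, and let $G_j$ be the concentric open cubes of side $3\rho$. Take $\rho$ so small that $G_j\subset Y$ and $M$ varies by at most $\theta^2$ on each $G_j\cap Y_0$. Let $e_j=e(y_j)$ for some $y_j\in G_j\cap Y_0$; if this set is empty, $e_j$ is an arbitrary unit vector. The density of $\mu_{e_j,\theta}$ with respect to $\mu$ is at most $2\theta$ on $G_j\cap Y_0$, and at most $\theta^{-1}$ elsewhere. Hence the measures $\omega_j=\mu_{e_j,\theta}+\theta\nu$ satisfy
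$$\sum_j\omega_j(G_j)\le3^m\theta\,(2\mu(Y)+1+\nu(Y)).$$

Divide $[0,T]$ into intervals $I$ of equal length $\tau\le\lambda\theta$, so short that every $q$ moves by less than $\rho$ on each of them. Then every $q(I)$ lies in some $G_j$. Apply Lemma 3.3 to all pairs $(I,G_j)$. Outside a set of outer measure at most
$$CT\theta\,(2\mu(Y)+1+\nu(Y)),$$
an extremal satisfies (3.6) and is the only element of $\mathcal E_R$ with its initial point.

Since $\theta$ is arbitrary, $\eta$-almost all extremals have these two properties. By inner regularity, $\eta$ is carried by a $\sigma$-compact set of such extremals. Their initial points form a set of full measure in $B(0,R)$. Let $R\to\infty$. □

**The sufficient condition.** We can now prove the first main result.

**Theorem 3.5.** *Let $U$ be essentially polyhedral and let (2.2) hold. Then the maximum principle is almost everywhere sufficient. More precisely, for almost all $z_0$, every extremal starting at $z_0$ satisfies the conclusion of Lemma 3.1.*

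*Proof.* Choose $\epsilon_k\downarrow0$ with $\nu_{\epsilon_k}(B)\le2^{-k}$. By homogeneity, $\nu=\sum_kk\,\nu_{\epsilon_k}$ is a Radon measure. Consider an extremal for which the upper limit in (3.6) has a finite value $N$. Lemma 3.2 gives
$$\limsup_{a\downarrow0}\frac1a\int_0^T\min\{\epsilon_k,\operatorname{osc}(q(t),a)\}\,dt\le\frac{8^mC_mN}{k}.$$
The left-hand side is monotone in $\epsilon$, so (3.1) holds. Apply Lemmas 3.4 and 3.1. □

**Note.** Terminal constraints $x(T)\in\mathcal C$ can be included. Suppose that $\hat x(T)\in\mathcal C$ and
$$\langle-p(T)-\nabla\phi(\hat x(T)),x-\hat x(T)\rangle\le0,\qquad x\in\mathcal C.$$
Adding this affine function to $\phi$ gives a compatible cost that does not exceed $\phi$ on $\mathcal C$ and agrees with it at $\hat x(T)$. Hence (3.2) remains true for the constrained problem.

Theorem 3.5 does not say whether a particular extremal is exceptional. For two controls there is a simple test.

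**Proposition 3.6.** *Let $m=2$ and let the extreme points of $\operatorname{co}U$ have zero length. Suppose that along an extremal $q$ does not vanish and, for some $\gamma$,*
$$\operatorname{meas}\{t\mid q(t)/|q(t)|\in J\}\le\gamma\,\mathcal H^1(J)$$
*for every arc $J\subset\partial B$. Then the extremal is unconditionally optimal.*

*Proof.* In polar coordinates $\nu_\epsilon=dr\otimes\nu_\epsilon^0$, where $\nu^0_\epsilon(\partial B)=\nu_\epsilon(B)$. For small $a$, the number $\nu_\epsilon(B(q(t),8a))$ is at most $16a$ times the $\nu_\epsilon^0$-measure of an arc of length $(\text{const})a$ centred at $q(t)/|q(t)|$. Fubini's theorem gives
$$\int_0^T\nu_\epsilon(B(q(t),8a))\,dt\le(\text{const})\gamma a^2\nu_\epsilon(B).$$
Since $\nu_\epsilon(B)\to0$, Lemma 3.2 yields (3.1). □

The hypothesis on arcs holds, for example, if the polar angle of $q$ is piecewise $C^1$ with derivative bounded away from zero.

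## 4. Necessity of essential polyhedrality

We say that the system satisfies the *bracket condition* if, for every $y\ne0$, every $u\in F(y)$ and every nonzero $w\perp y$, there are $t\in[0,T]$ and $x,p\in R^n$ such that
$$g^*(t,x)p=y,\qquad\langle p,\partial_t(gw)+[f+gu,gw]\rangle\ne0.\tag{4.1}$$
By (2.4), this means that $q$ can cross the hyperplane $w^\perp$ transversally at $y$. It is enough that $\partial_t(gw)+[f+gu,gw]$ lie outside the range of $g$ at one point $(t,x)$. Thus the condition holds for:

1. second order systems $\ddot\xi=f_0(t,\xi,\dot\xi)+g_0(t,\xi,\dot\xi)u$ with $g_0$ invertible;
2. linear systems $\dot x=A_0x+B_0u$ with $\operatorname{rank}(B_0,A_0B_0)=2m$;
3. systems $\dot x=u_1g_1(x)+u_2g_2(x)$ with $0\in\operatorname{int}\operatorname{co}U$ and $g_1,g_2,[g_1,g_2]$ independent at some point.

We first show that the continuous part of the variation of a control obstructs unconditional optimality.

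**Lemma 4.1.** *Suppose that the control $\hat u$ of an extremal coincides almost everywhere with a function of bounded variation, and that the measure $d\hat u$ is not purely atomic. Then the extremal is not unconditionally optimal.*

*Proof.* Write $d\hat u=\alpha+\beta$, where $\alpha$ is atomic and $\beta\ne0$ is non-atomic. Since $\Psi(t)$ is injective, there is a compact interval $J\subset]0,T[$ with $\xi=\int_J\Psi\,d\beta\ne0$.

Let $\epsilon>0$. Remove from $J$ small neighbourhoods of finitely many atoms. We obtain a finite union $J'$ of compact intervals, whose ends may be taken not to be atoms, such that
$$|\alpha|(J')<\epsilon,\qquad\Big|\int_{J'}\Psi\,d\hat u\Big|>|\xi|/2.$$
Set $u_a(t)=\hat u(t+a)$ on $J'$ and $u_a(t)=\hat u(t)$ elsewhere. For small $a>0$ this control is admissible, and
$$|u_a-\hat u|_\infty\le2\epsilon,\qquad|u_a-\hat u|_1\le a\operatorname{Var}\hat u.$$
By Fubini's theorem and dominated convergence,
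$$a^{-1}\int_0^T\Psi(u_a-\hat u)\,dt\to\int_{J'}\Psi\,d\hat u.$$
So (2.5) gives $|x_a(T)-\hat x(T)|\ge a|\xi|/4$ for small $a$, where $x_a$ is the trajectory of $u_a$.

The maximum condition at time $t+a$ implies
$$\langle q(t),\hat u(t)-\hat u(t+a)\rangle\le\langle q(t)-q(t+a),\hat u(t)-\hat u(t+a)\rangle.$$
Hence $\Gamma(u_a)\le a^2\operatorname{Lip}(q)\operatorname{Var}\hat u$. Consider the compatible cost
$$\phi_K(x)=-\langle p(T),x\rangle-K|x-\hat x(T)|^2.\tag{4.2}$$
Applying (2.6) to its linear part, we obtain
$$\phi_K(x_a(T))-\phi_K(\hat x(T))\le\big((\text{const})-K|\xi|^2/16\big)a^2,$$
where the constant does not depend on $\epsilon$ or $K$. One sufficiently large $K$ therefore works for every $\epsilon$. □

**Theorem 4.2.** *Let the system satisfy (2.2) and the bracket condition. If the maximum principle is almost everywhere sufficient, then $U$ is essentially polyhedral.*

*Proof.* Take $R$ and $\eta$ as in Lemma 2.3, and a ball $Y$ containing all $q(t)$. Along an extremal, $|u(t+a)-u(t)|\le\operatorname{osc}(q(t),Ca)$ for almost all $t$. By (2.9) and Lemma 2.1, for $a\le 1$,
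$$\int\!\!\int_0^{T-a}|u(t+a)-u(t)|\,dt\,d\eta\le C\int_Y\operatorname{osc}(y,Ca)\,dy\le Ca.$$
By Fatou's lemma, $\eta$-almost every control has bounded essential variation, and $\int\operatorname{Var}u\,d\eta<\infty$. By the hypothesis and Lemma 4.1, $du$ is purely atomic for $\eta$-almost every extremal. Its atoms occur only at times when $q(t)\in\Sigma$, because $F$ is upper semicontinuous and is single-valued outside $\Sigma$.

On $]0,T[\times R^{2n}$ define
$$v(t,z)=\nabla h(Q(t,z)),\qquad V(t,z)=\big(1,X(t,z,v(t,z))\big).$$
Since $Q$ is a $C^2$ submersion, both maps are locally bounded and locally $BV$. Also $\operatorname{div}V=0$, because $X(t,z,v(t,z))$ is the Hamiltonian field of the locally Lipschitz function $\langle p,f\rangle+h(Q)$.

Let $\psi$ be a test function supported in a given bounded set, and let $R$ be large. Lemma 2.3 gives
$$\int v\,\langle V,\nabla\psi\rangle\,dt\,dz=\int\!\!\int_0^Tu(t)\frac d{dt}\psi(t,z(t))\,dt\,d\eta=-\int\!\!\int_{]0,T[}\psi(t,z(t))\,du(t)\,d\eta.$$
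Thus the measures $\operatorname{div}(v_iV)$, $i=1,\dots,m$, are concentrated on $Q^{-1}(\Sigma)$.

At the points outside $Q^{-1}(\Sigma)$ the maps $v$ and $V$ are approximately continuous. On this set the ordinary Leibniz rule holds for their derivative measures [6, Section 3.10]. Hence, on this set,
$$0=\operatorname{div}(v_iV)=\langle V,Dv_i\rangle.$$
Use local coordinates $(y,\zeta)$ with $y=Q(t,z)$. In these coordinates $Dv$ equals $M(y)\,DQ\;d\mu(y)\,d\zeta$, up to a positive continuous factor. By (2.4), $DQ\,V=b+Sv$. Therefore, for $\mu$-almost all $y\notin\Sigma$,
$$M(y)\big(b(t,z)+S(t,z)\nabla h(y)\big)=0\tag{4.3}$$
for almost all $(t,z)$ in the fibre $\{Q=y\}$. By continuity, (4.3) holds on the whole fibre, including $t=0$ and $t=T$.

Suppose that $\delta(U)>0$. Then there is such a point $y\ne0$ with $M(y)y=0$ and $\operatorname{tr}M(y)=1$. Take a nonzero $w$ in the range of $M(y)$. We have $w\perp y$, and (4.3) shows that (4.1) is impossible for $u=\nabla h(y)$. This contradicts the bracket condition. □

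Combining the two theorems with Lemma 2.2 gives the classification.

**Corollary 4.3.** *For a nonempty compact set $U\subset R^m$, $m\ge2$, the following conditions are equivalent.*

1. *The defect $\delta(U)$ is zero.*
2. *The extreme points of almost every planar projection of $\operatorname{co}U$ have zero length.*
3. *The maximum principle is almost everywhere sufficient for every $C^2$ system satisfying (2.2), on every time interval.*
4. *It is almost everywhere sufficient for at least one $C^2$ system satisfying (2.2) and the bracket condition.*
5. *It is almost everywhere sufficient for $\ddot\xi=u$ on $[0,1]$.*

## 5. Illustrative examples

**Example 1 (a smooth body).** Let $U=\sum_k[-v_k,v_k]$, where $\sum_k|v_k|<\infty$ and the directions of the nonzero vectors $v_k$ are dense in $\partial B$. Then $h(y)=\sum_k|\langle y,v_k\rangle|$. The measure $\mu$ is concentrated on the hyperplanes $v_k^\perp\subset\Sigma$, so $\delta(U)=0$.

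If $y$ and $y'$ are linearly independent, then $\langle y,v_k\rangle\langle y',v_k\rangle<0$ for some $k$. Hence $h(y+y')<h(y)+h(y')$, and $y,y'$ cannot be normals at the same point. So $U$ is a convex body with $C^1$ boundary.

The refined maximum principle places the ball $B(q(t),\sigma(t))$ in the normal cone at $\hat u(t)$, which here is at most a ray. It forces $\sigma=0$, so no extremal satisfies it. Nevertheless, by Theorem 3.5, almost every extremal of every system satisfying (2.2) is unconditionally optimal.

**Example 2 (Cantor sets).** If $U$ is a compact subset of the unit circle, then $\delta(U)=\mathcal H^1(U)$. For $\ddot\xi=u$, the maximum principle is therefore almost everywhere sufficient when $U$ is a Cantor set of zero length. It is not when $U$ is a Cantor set of positive length. In particular, the property is not topological.

**Example 3 (strictly convex bodies).** For a strictly convex body, $\Sigma=\{0\}$ and $\delta(U)=\int_{\partial B}h\,d\mathcal H^{m-1}>0$. Theorem 4.2 thus extends the observation made in [13] for the disc to all such bodies.

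In particular, take a centrally symmetric planar body for which the measure $h''+h$ on the circle is singular and non-atomic. Its radius of curvature vanishes at almost every normal, yet almost everywhere sufficiency fails for $\ddot\xi=u$.

For the same body and the system $\dot x=u$, the function $q$ is constant. Since $\mu$ is singular, Lemma 2.1 gives $\operatorname{osc}(y,a)=o(a)$ for almost all $y$. So almost every extremal satisfies (3.1). The bracket condition therefore cannot be omitted from Theorem 4.2.

**Example 4 (dependent control fields).** The rank condition cannot be omitted from Theorem 3.5. Let $\chi:[0,1]\to R^2$ be the natural parametrization of the von Koch curve, and let
$$U=\{(\cos s,\sin s,\chi(s))\mid s\in[0,1]\}\subset R^4.$$
Since $|\chi(s)-\chi(s')|\ge(\text{const})|s-s'|$, this set is bi-Lipschitz equivalent to the von Koch curve. It is purely unrectifiable, so $\delta(U)=0$.

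Consider $\dot x=(u_1,u_2)$ on $[0,1]$, and an extremal with $p=\rho(\cos s,\sin s)$, $\rho>0$, $0<s<1$. Replacing its constant control by the one with a nearby parameter $s'$ changes the cost (4.2) by
$$(\rho-2K)(1-\cos(s-s')).$$
This is negative for $K>\rho/2$ and $s'\ne s$. Thus an open set of extremals fails to be unconditionally optimal.

**Example 5 (an exact threshold).** Let $U$ be arbitrary, and consider $\dot x_1=x_2$, $\dot x_2=u$ in $R^m\times R^m$. Here $q(t)=y+tw$. For almost all $(y,w)$, the function $\hat u(t)=\nabla h(y+tw)$ is defined almost everywhere and has locally bounded variation. Fix such a pair.

Put $k(t)=h(y+tw)$, and let $\kappa$ be the mass of the non-atomic part of $k''$ on $[0,T]$. For $K>0$ consider the compatible cost
$$\phi(x)=-\langle p(T),x\rangle-\frac K2\langle w,x_2-\hat x_2(T)\rangle^2.$$
We claim that *the extremal is a weak local minimizer if $K\kappa<1$, and is not one if $K\kappa>1$.* The jumps of the control play no role, whatever their number and size.

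The increment of the cost is $\Gamma(u)-KW^2/2$, where $W=\int_0^T\langle w,u-\hat u\rangle\,dt$. For any $a\in R$,
$$aW-\Gamma(u)=\int_0^T\langle q(t+a),u(t)-\hat u(t)\rangle\,dt.\tag{5.1}$$
The integrand is at most $|a||w||u(t)-\hat u(t)|$. It is also at most
$$k_a(t)=k(t+a)-k(t)-ak'(t),$$
with equality when $u(t)=\hat u(t+a)$. The function $k_a(t)$ is the integral of $|t+a-s|$ with respect to $k''(ds)$ between $t$ and $t+a$. After integration over all $t$, each $s$ receives the weight $a^2/2$.

Let $K\kappa<1$. Choose a finite set $Z$ and an open set $N\supset[0,T]$ with $k''(N\setminus Z)<1/K$. Use the first bound within distance $|a|$ of $Z$, and the second bound elsewhere. For $|u-\hat u|_\infty\le\epsilon$, with $\epsilon$ and $|a|$ small, we get
$$aW-\Gamma(u)\le\frac{a^2}2\big(k''(N\setminus Z)+4\epsilon|w|\operatorname{card}Z\big)\le\frac{a^2}{2K}.$$
The choice $a=KW$ is allowed for small $\epsilon$, and it gives $\Gamma(u)\ge KW^2/2$.

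Let $K\kappa>1$ and $\epsilon>0$. Choose a compact set $J\subset]0,T[$ with $k''(J)>1/K$ that avoids the finitely many jumps of $\hat u$ of size at least $\epsilon/2$. Put $u(t)=\hat u(t+a)$ on $J+[-a,0]$, and $u(t)=\hat u(t)$ elsewhere. For small $a>0$ we have $|u-\hat u|_\infty\le\epsilon$, and (5.1) gives
$$aW-\Gamma(u)\ge\frac{a^2}2k''(J)>\frac{a^2}{2K}\ge aW-\frac K2W^2.$$
Hence the cost decreases, and the claim is proved.
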